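# The Memory of Heuristics Miners with Aging: Pisot Numbers, Salem Numbers and Lehmer's Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream miner can follow a changing process by letting old events fade. The Heuristics Miner with Aging does this by multiplying all its counters by a factor $\alpha<1$ at every step. The counters stay bounded, so the method appears to need only finite memory. However, they are real numbers, and it is not clear how many of their bits matter for the discovered model.

In this paper, we determine this number up to a constant factor for every algebraic $\alpha>1/\sqrt2$ and every rational dependency threshold. Whenever the model can contain an edge, there are three regimes. Reproducing the model exactly over $N$ events takes $O(1)$ bits if $1/\alpha$ is a Pisot number, $\Theta(\log N)$ bits if it is a Salem number, and $\Theta(N)$ bits otherwise. On an endless stream, with tolerance $\varepsilon$ around the threshold, the three costs are $O(1)$, $\Theta(\log\log(1/\varepsilon))$ and $\Theta(\log(1/\varepsilon))$. The upper bounds are deterministic and the lower bounds hold for randomized miners. For the customary threshold $0.9$, some algebraic aging factor beats ordinary rounding by more than a constant factor if and only if there is a Salem number below $9/8$, which is an open case of Lehmer's problem.

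## 1 Introduction

*Streaming process discovery* keeps a process model up to date while events arrive, using memory that does not grow with the stream. Burattin, Sperduti and van der Aalst [4] introduced the problem and proposed several online versions of the Heuristics Miner [19]. Their version for evolving processes is the *Heuristics Miner with Aging* (HM with Aging). It keeps a weight for each direct succession of two activities, discounts all weights by an aging factor $\alpha$, and draws an edge when a ratio of weights exceeds a threshold $\theta$.

In [4], and in later work such as [5, 13, 20], the memory of a miner is controlled through the number of entries in its tables. Without aging, an entry is an integer of $O(\log N)$ bits after $N$ events. With aging, an entry is a polynomial in $\alpha$ whose degree grows with the stream. The user never sees this number, only the edges that it produces. This leads to two questions:

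1. How many bits must *any* miner keep in order to show the same model as HM with Aging, exactly or up to a small tolerance? Can one do better than rounding the weights?
2. Can the aging factor be chosen so that a fixed number of bits gives exactly the right model forever?

We show that both answers depend on the algebraic conjugates of $\beta=1/\alpha$. For every rational aging factor in our range, the exact model costs a constant fraction of the memory needed to store the whole stream. This is exponentially more than the miner without aging needs. For the same factors, ordinary rounding is optimal up to a constant. Among algebraic factors there are exactly two families of exceptions. If $\beta$ is a Pisot number, a finite automaton is exact forever. If $\beta$ is a Salem number, no finite automaton is exact, but exponentially fewer bits than ordinary rounding suffice.

&nbsp;

Exponentially decayed sums are a standard summary of data streams. Cohen and Strauss [7] observe that tracking the exact *value* of such a sum takes linearly many bits, while an approximation is much cheaper. That lower bound does not apply to a comparison with one fixed threshold, and our results show that its analogue is sometimes false. In [6], Cano et al. study monitors for discounted sums and bound the number of registers that they need. Those registers hold real numbers, whereas we count bits.

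The closest work is by Šíma and Savický [17]. They consider the *cut language* of all finite base-$\beta$ representations of numbers below a threshold. They prove that it is regular exactly when the expansions of the threshold have finitely many tail values altogether. These tail values are the *remainders* of Appendix A. Their criterion separates bounded from unbounded memory. We determine for which bases it holds at our thresholds, and how fast the memory grows when it fails.

The link between Pisot numbers and finite automata is classical [10, 11, 12]. So is the fact that Salem numbers satisfy a weaker, polynomial form of the same separation; see [9] and the discussion in [3]. The lattice counting in Section 3 is this known argument, and our part there is the rounding scheme built on it.

Our main technical contribution is the converse. If $\beta<\sqrt2$ is neither Pisot nor Salem, then *every* interior point has exponentially many distinct remainders. The criterion of Barral and Feng [3] for subexponential overlaps concerns the worst point of the interval, but a miner has one prescribed threshold. The proof combines a power series of Akiyama and Komornik [1] with the separation of even and odd digits used by Erdős, Joó and Komornik [8]. The step from remainders to memory is the standard argument for the greater-than problem [15].

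Section 2 fixes the model, Section 3 describes the algorithms, and Section 4 states the results. Section 5 lists what remains open. Appendix A counts the remainders of the threshold, and Appendix B proves the theorems.

## 2 Basic concepts

Let $\mathcal A$ be a fixed finite set of at least two activities. The online miner of [4] uses a queue of cases to turn events into direct successions. This step does not depend on $\alpha$, so we take the successions as input and do not count the memory of that queue. We also assume that the queue of successions is large enough for no entry to be evicted.

**Definition 1 (Succession stream, aged weights).** A *succession stream* is a sequence $r_1,r_2,\dots$ of pairs in $\mathcal A\times\mathcal A$. Given $\alpha\in(0,1)$, the weights are $w_0(a,b)=0$ and
$$w_t(a,b)=\alpha\, w_{t-1}(a,b)+\mathbf 1[r_t=(a,b)].$$

Every succession stream comes from an event stream with twice as many events, in which cases of two events follow one another. Our lower bounds therefore hold even when at most one case is open at a time.

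**Definition 2 (Dependency graph).** Let $\theta\in(0,1)$ be rational. For $a\ne b$, the *dependency measure* at time $t$ is
$$(a\Rightarrow_t b)=\frac{w_t(a,b)-w_t(b,a)}{w_t(a,b)+w_t(b,a)+1}.$$
The *dependency graph* at time $t$ contains the edge $(a,b)$ if and only if $(a\Rightarrow_t b)>\theta$.

Each edge is decided by a single aged sum. Fix $a\neq b$ and put $z_t=(1-\theta)w_t(a,b)-(1+\theta)w_t(b,a)$. Then $z_0=0$ and
$$z_t=\alpha z_{t-1}+g_t, \tag{1}$$
where the *gain* $g_t$ is $1-\theta$ if $r_t=(a,b)$, is $-(1+\theta)$ if $r_t=(b,a)$, and is $0$ otherwise. Moreover,
$$(a\Rightarrow_t b)-\theta=\frac{z_t-\theta}{w_t(a,b)+w_t(b,a)+1}, \tag{2}$$
and the denominator lies between $1$ and $W=1+1/(1-\alpha)$. So the edge is present exactly when $z_t>\theta$.

The supremum of $z_t$ over all streams is $(1-\theta)/(1-\alpha)$. Hence an edge can appear if and only if $\alpha>2-1/\theta$. We call $\alpha$ *admissible* if
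$$\max\{1/\sqrt2,\ 2-1/\theta\}<\alpha<1 .$$
For $\theta\ge0.78$ the second condition implies the first. In that case every aging factor that can produce an edge is admissible.

**Definition 3 (Miner).** A *miner with $B$ bits* has at most $2^B$ states. It updates its state on each succession and outputs a graph determined by the state. It is

- *exact up to $N$* if it outputs the dependency graph on every stream at every time $t\le N$;
- *$\varepsilon$-faithful* if, on every stream and at every time, it decides correctly each edge with $|(a\Rightarrow_t b)-\theta|>\varepsilon$.

We write $B_{\rm ex}(N)$ and $B_{\rm tol}(\varepsilon)$ for the least number of bits in the two cases.

Our algorithms are deterministic. Our lower bounds hold for a wider class of miners, whose updates and outputs may also depend, at no cost, on the time $t$ and on a random string. Such a miner has to make each required decision correctly only with probability $2/3$.

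**Definition 4 (Pisot and Salem numbers).** Let $\beta>1$ be a real algebraic integer. It is a *Pisot number* if all its other conjugates have modulus less than $1$. It is a *Salem number* if they all have modulus at most $1$ and at least one has modulus $1$.

A Salem number of degree $d$ has the conjugates $\beta$ and $1/\beta$, and $d-2$ non-real conjugates on the unit circle [18]. Throughout, $\beta=1/\alpha$. Constants, including those in asymptotic notation, may depend on $\alpha$, $\theta$ and $|\mathcal A|$.

## 3 Heuristics Miners with Finite Precision

We first give a baseline that works for every aging factor, and then an algorithm for Pisot and Salem numbers. It suffices to handle one pair $(a,b)$, since the number of pairs is constant. Fix an integer $Z\ge 2/(1-\alpha)$. Then $|g_t|\le(1-\alpha)Z$ and $|z_t|\le Z$.

### 3.1 Baseline algorithms

Storing the stream gives $B_{\rm ex}(N)=O(N)$.

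If all but the last $m$ successions are dropped, $z_t$ changes by at most $Z\alpha^m$. By (2), a miner that keeps only these successions is $\varepsilon$-faithful as soon as $Z\alpha^m\le\varepsilon$. This gives $B_{\rm tol}(\varepsilon)=O(\log(1/\varepsilon))$. Evaluating (1) in fixed-point arithmetic gives the same bound, and this is what we mean by *ordinary rounding*.

### 3.2 Rounding to an algebraic grid

Let $\beta$ be a Pisot or Salem number of degree $d$. The idea is to round to a grid that is chosen so that rounding never changes a later decision.

Let $\nu$ be the denominator of $\theta$. For $j\ge0$, the grid $\Lambda_j$ consists of all $y\in\nu^{-1}\mathbb Z[\beta]$ with $|y|\le Z$ such that, for every embedding $\sigma:\mathbb Q(\beta)\to\mathbb C$ other than the identity,
$$|\sigma(y)|\le\begin{cases} Z/(1-|\sigma(\beta)|) & \text{if } |\sigma(\beta)|<1,\\ Z(j+1) & \text{if } |\sigma(\beta)|=1.\end{cases}$$
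Every grid contains $0$, $\theta$ and $Z$.

**Lemma 1 (Grid size).** If $\beta$ is a Pisot number, then $\Lambda_j$ is finite and does not depend on $j$. If $\beta$ is a Salem number, then $|\Lambda_j|=O((j+1)^{d-2})$.

*Proof.* The real embeddings, together with one embedding from each complex pair, map $\nu^{-1}\mathbb Z[\beta]$ onto a lattice in $\mathbb R^d$. The grid consists of the lattice points in a product of intervals and discs. In the Pisot case this product is bounded and does not depend on $j$. In the Salem case it consists of two fixed intervals and $(d-2)/2$ discs of radius $Z(j+1)$. ∎

For $|z|\le Z$, let $\lceil z\rceil_j$ be the least point of $\Lambda_j$ that is at least $z$. For every $y\in\Lambda_j$ we have $z\le y$ if and only if $\lceil z\rceil_j\le y$.

**Lemma 2 (Rounding is harmless).** For $|z|\le Z$ and every gain $g$,
$$\big\lceil \alpha\lceil z\rceil_{j+1}+g\big\rceil_j=\lceil \alpha z+g\rceil_j .$$

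*Proof.* Let $y\in\Lambda_j$ and $y'=\beta(y-g)$. The conditions $\alpha z+g\le y$ and $\alpha\lceil z\rceil_{j+1}+g\le y$ say that $z\le y'$ and $\lceil z\rceil_{j+1}\le y'$. It suffices to show that these two are equivalent.

If $y'>Z$ both hold, and if $y'<-Z$ both fail. Otherwise we check that $y'\in\Lambda_{j+1}$. Clearly $y'\in\nu^{-1}\mathbb Z[\beta]$. If $r=|\sigma(\beta)|<1$, then
$$|\sigma(y')|\le r\Big(\frac Z{1-r}+Z\Big)=\frac{r(2-r)Z}{1-r}\le \frac Z{1-r}.$$
If $|\sigma(\beta)|=1$, then $|\sigma(y')|\le Z(j+1)+Z$. ∎

**Algorithm 1: Grid HM** (one pair of activities, horizon $N$)

1. $s\gets0$
2. **for** $t=1,\dots,N$ **do**
3. &emsp; observe $r_t$ and compute its gain $g_t$
4. &emsp; $s\gets\lceil\alpha s+g_t\rceil_{N-t}$
5. &emsp; output the edge if and only if $s>\theta$

By Lemma 2 and induction, $s=\lceil z_t\rceil_{N-t}$ after step $t$. Since $\theta$ is a grid point, every output is correct.

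#### 3.2.1 Pisot numbers

All the grids coincide, so the algorithm needs neither $t$ nor $N$. It is a finite automaton, and it is exact forever.

#### 3.2.2 Salem numbers, known horizon

The algorithm stores $t$ and one of $O(N^{d-2})$ grid points. This takes $O(\log N)$ bits.

#### 3.2.3 Salem numbers, endless streams

Take the least $m$ with $Z\alpha^m\le\varepsilon$. Every $m$ steps, start a new copy of Algorithm 1 with horizon $2m$, and answer with the oldest copy that is still running. At most two copies are kept at a time.

The oldest copy has seen either the whole stream or at least its last $m$ successions. It therefore decides exactly for a sum that is within $\varepsilon$ of $z_t$. By (2), the miner is $\varepsilon$-faithful. It uses $O(\log m)=O(\log\log(1/\varepsilon))$ bits.

### 3.3 Other tests

The construction uses only that the gains and the threshold are rational. After clearing denominators, the AND test and the length-one loop test of [4] also have this form, provided that their thresholds are rational. The same upper bounds therefore hold for the model with its split types and self-loops.

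## 4 Results

### 4.1 Arbitrary streams

**Theorem 1 (Three regimes).** Let $\theta\in(0,1)$ be rational and let $\alpha$ be admissible and algebraic. As $N\to\infty$ and $\varepsilon\to0$, the memory is as follows.

| $\beta=1/\alpha$ | $B_{\rm ex}(N)$ | $B_{\rm tol}(\varepsilon)$ |
|---|---|---|
| Pisot number | $O(1)$ | $O(1)$ |
| Salem number | $\Theta(\log N)$ | $\Theta(\log\log(1/\varepsilon))$ |
| any other | $\Theta(N)$ | $\Theta(\log(1/\varepsilon))$ |

The last row also holds for almost every admissible real $\alpha$. For every admissible real $\alpha$, each of the two quantities is bounded if and only if $\beta$ is a Pisot number.

A rational number between $1$ and $2$ is not an algebraic integer. So every admissible rational factor belongs to the last row, including the values $0.997$ and $0.9985$ in the experiments of [4].

For a Salem number, the exact algorithm is told $N$ in advance. This cannot be avoided.

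**Theorem 2 (Unknown horizon).** Let $\alpha$ be admissible and algebraic, and suppose that $\beta$ is not a Pisot number. A miner that is exact at all times, and whose memory may grow, needs $\Omega(t)$ bits at time $t$.

### 4.2 Stationary streams

The three regimes do not depend on adversarial inputs. Suppose that the successions are independent and identically distributed, and that $(a,b)$ and $(b,a)$ both have positive probability for some $a\ne b$. Let $B_{\rm st}(\delta)$ be the least memory of a miner whose graph is wrong with probability at most $\delta$ at every sufficiently large time. Here constants may also depend on the distribution.

**Theorem 3 (Stationary streams).** Let $\alpha$ be admissible and algebraic. Then $B_{\rm st}(\delta)$ is $O(1)$ if $\beta$ is a Pisot number, $\Theta(\log\log(1/\delta))$ if it is a Salem number, and $\Theta(\log(1/\delta))$ otherwise.

In other words, the best error probability with $B$ bits is eventually zero in the first case, doubly exponentially small in $B$ in the second, and exponentially small in the third.

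### 4.3 Choosing the aging factor

The two smallest Pisot numbers are $1.3247\ldots$, the real root of $x^3=x+1$, and $1.3802\ldots$ [16]. The smallest known Salem number is Lehmer's number $1.17628\ldots$ [14]. It is not known whether Salem numbers are bounded away from $1$; this is a special case of Lehmer's problem [18].

**Corollary 1.** Consider only aging factors that can produce an edge.

1. For $\theta=0.8$, exactly one real aging factor allows an exact miner with finite memory. It is the root $0.7548\ldots$ of $\alpha^3+\alpha^2=1$.
2. For $\theta=0.9$, the default value reported in [4], no real aging factor allows this. Some algebraic factor has $B_{\rm tol}(\varepsilon)=o(\log(1/\varepsilon))$ if and only if there is a Salem number below $9/8$.
3. Salem numbers are bounded away from $1$ if and only if there is a rational $\theta<1$ for which every algebraic factor has $B_{\rm tol}(\varepsilon)=\Theta(\log(1/\varepsilon))$.

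*Proof.* An edge can appear exactly when $\beta<4/3$ in part 1, and when $\beta<9/8$ in part 2. Both ranges are admissible, so Theorem 1 applies. For part 3, the range of $\beta$ that can produce an edge always contains an interval $(1,1+c)$, and it shrinks to $1$ as $\theta\to1$. ∎

## 5 Conclusions and Future Work

We determined how many bits are needed to reproduce the dependency graph of HM with Aging. For the rational factors used in practice, no finite memory is exact and ordinary rounding is optimal up to a constant factor. Pisot numbers allow an exact finite miner, and Salem numbers allow an exponential saving. Whether such a saving is available for slow forgetting is equivalent to Lehmer's problem for Salem numbers.

Three cases remain open. The lower bounds need $\alpha>1/\sqrt2$, which is a real restriction for thresholds below $0.78$. For an individual transcendental factor, we prove only that the memory is unbounded. Finally, our upper bounds for Pisot and Salem numbers do not cover a self-adapting $\alpha$, or heuristics that compare two dependency measures with each other, since these do not reduce to a single sum of the form (1).

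## A Remainders of the Threshold

In both appendices $\alpha$ is admissible, so $1<\beta<\sqrt2$.

### A.1 Normalization

Put $M=1/(\beta-1)$ and $I=[0,M]$, and define
$$u_t=\frac{\alpha z_t+(1+\theta)M}{2},\qquad \tau=\frac{\alpha\theta+(1+\theta)M}{2}.$$
Then (1) becomes $u_t=\alpha(u_{t-1}+x_t)$. Here $x_t$ is $1$ for the succession $(a,b)$, is $0$ for $(b,a)$, and is $(1+\theta)/2$ otherwise. We have $u_t\in I$ for all $t$, and the edge is present if and only if $u_t>\tau$. The condition $\alpha>2-1/\theta$ gives $0<\tau<M$. By (2),
$$|(a\Rightarrow_t b)-\theta|\ge 2|u_t-\tau|/W. \tag{3}$$

For a binary word $v=v_1\dots v_l$, let
$$[v]=\sum_{i=1}^l v_i\beta^{-i},\qquad T_v(y)=\beta^l(y-[v]).$$
To *feed* $v$ means to present $l$ successions with digits $v_l,\dots,v_1$, in this order. Feeding $v$ turns $u$ into $[v]+\beta^{-l}u$, and
$$[v]+\beta^{-l}u-\tau=\beta^{-l}\big(u-T_v(\tau)\big). \tag{4}$$
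So feeding $v$ compares the current value $u$ with $T_v(\tau)$. We define the sets of *remainders*
$$R_m=\{T_v(\tau):|v|\le m\}\cap I,\qquad R=\bigcup_m R_m .$$

An *expansion* of $y$ is a binary sequence $x$ with $y=\sum_{i\geq1}x_i\beta^{-i}$. Every $y\in I$ has one. Its remainder after $l$ digits is $T_{x_1\dots x_l}(y)=\sum_{i\ge1} x_{l+i}\beta^{-i}\in I$.

We use two published results.

**Fact 1** ([1, Proposition 3.2], with $m=1$). Let $1<q<2$ and let $p\ne q$ be a complex number with $|p|\ge1$. There is a sequence $s_0,s_1,\dots$ in $\{-1,0,1\}$ with $\sum_{i\ge0}s_iq^{-i}=0$ and the following property.

- If $|p|>1$, then $\sum_{i\ge0}s_ip^{-i}\neq0$.
- If $|p|=1$, then $\big|\sum_{i=0}^js_ip^{-i}\big|$ takes infinitely many values as $j$ varies.

**Fact 2** ([9, Theorem 1.4]). Let $1<\beta<\sqrt2$, and suppose that $\beta^2$ is not a Pisot number. Arrange the finite sums $\sum_{i\ge0} e_i\beta^i$ with $e_i\in\{0,1\}$ in increasing order. Then the gaps between consecutive values tend to $0$.

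Fact 2 is needed only for Theorem 2.

### A.2 Prescribing the even digits

Fact 1 gives two expansions of one particular number, and we need such a pair for an arbitrary starting point. We place the pair on the even positions and use the odd positions to reach the required value.

Let $q=\beta^2<2$ and $M_q=1/(q-1)>1$, so that $M=(1+\beta)M_q$. For a binary sequence $e$, write $[e]_q=\sum_{i\ge1}e_iq^{-i}$. Fix $\eta>0$ so small that
$$2\eta\le M_q-1\quad\text{and}\quad \tau\in J:=[\eta,M-\eta].$$
Fix an integer $h$ with $q^h\eta>M$.

**Lemma 3 (Two expansions).** Let $y\in J$, and let $e,e'$ be binary sequences with $0\le[e]_q-[e']_q\le\beta-1$. Then $y$ has expansions $x,x'$ such that:

1. $x$ and $x'$ have the same first $2h$ digits;
2. $x_{2h+2i}=e_i$ and $x'_{2h+2i}=e'_i$ for all $i\ge1$;
3. the remainders of $x$ and $x'$ after $2h+2j$ digits lie in $J$, for all $j\ge0$;
4. if $[e]_q=[e']_q$, then $x$ and $x'$ agree at all odd positions.

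*Proof.* Let $J_q=[\eta,M_q-\eta]$. Every point $O\in J_q$ has a base-$q$ expansion whose remainders all stay in $J_q$. Indeed, if $qO\ge1+\eta$, take the digit $1$, and then $qO-1\in[\eta,M_q-q\eta]$. Otherwise take the digit $0$, and then $\eta\le qO<1+\eta\le M_q-\eta$.

Write $E=[e]_q$ and $E'=[e']_q$. Since $E+\beta\eta\le M$, the point
$$y^*=y-q^{-h}(E+\beta\eta)$$
lies in $[0,M-\eta]$. Expand $y^*$ greedily in base $\beta$: at a remainder $r$, take the digit $1$ if and only if $\beta r\ge1$. This step maps $[0,1)$ into itself, and as long as $r\ge1$ it multiplies $M-r$ by $\beta$. Since $q^h\eta>M$, the remainder $r$ after $2h$ digits lies in $[0,1)$.

Let $v$ be the word formed by these $2h$ digits, and put
$$O=\eta+\frac r\beta,\qquad O'=O+\frac{E-E'}{\beta}.$$
Then $T_v(y)=E+\beta O=E'+\beta O'$. Also $\eta\le O\le O'\le\eta+1\le M_q-\eta$. Choose base-$q$ expansions $o$ of $O$ and $o'$ of $O'$ with all remainders in $J_q$, and take $o=o'$ if $O=O'$. The sequences
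$$x=v\,o_1e_1o_2e_2\cdots,\qquad x'=v\,o'_1e'_1o'_2e'_2\cdots$$
are expansions of $y$ with properties 1, 2 and 4.

A remainder after $2h+2j$ digits has the form $\beta O_j+E_j$ with $O_j\in J_q$ and $E_j\in[0,M_q]$. It therefore lies in $[\beta\eta,M-\beta\eta]\subset J$, which is property 3. ∎

Given a sequence $s$ from Fact 1, we can apply Lemma 3 to
$$e_i=\max\{s_{i-1},0\},\qquad e'_i=\max\{-s_{i-1},0\}, \tag{5}$$
because $[e]_q=[e']_q$. Then $x-x'$ equals $s_i$ at position $2h+2i+2$ and vanishes elsewhere.

### A.3 Growth

**Proposition 1 (Salem numbers).** If $\beta$ is a Salem number, then $|R_m|\ge m+1$ for all $m$.

*Proof.* Let $\sigma$ be an embedding with $|\sigma(\beta)|=1$. Take $s$ from Fact 1 with $p=\sigma(q)$, and apply Lemma 3 to $y=\tau$ and the sequences (5). After $2h+2j+2$ digits, the two remainders differ by $\sum_{i=0}^js_iq^{j-i}$. The image of this number under $\sigma$ has modulus $|\sum_{i=0}^js_ip^{-i}|$, which takes infinitely many values. So $R$ is infinite.

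The maps $T_0$ and $T_1$ send points outside $I$ to points outside $I$. Hence
$$R_{m+1}=\{\tau\}\cup\big(I\cap(T_0R_m\cup T_1R_m)\big).$$
If $R_{m+1}=R_m$ for some $m$, then $R=R_m$ would be finite. So each step adds a point. ∎

**Proposition 2 (All other bases).** Suppose that $\beta$, algebraic or not, is neither a Pisot nor a Salem number. There is an $L$ such that, for every $j$, there are $2^j$ words $v$ of length $jL$ whose values $T_v(\tau)$ are distinct and lie in $I$.

*Proof.* Call two words $v,v'$ of equal length *separated* if $[v\xi]\ne[v'\xi']$ for all words $\xi,\xi'$ of equal length. We claim that there is an $L$ with the following property: for every $y\in J$ there are separated words $v,v'$ of length $L$ with $T_v(y),T_{v'}(y)\in J$.

The claim implies the proposition. Start from $\tau$ and branch $j$ times. Two different branches split at some $y\in J$ and continue as $v\xi$ and $v'\xi'$. Their end points differ by $\beta^{|v\xi|}([v'\xi']-[v\xi])\neq0$.

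To prove the claim, we choose $e,e'$ independently of $y$, apply Lemma 3, and let $v,v'$ be the first $L$ digits of $x,x'$. The length $L\ge2h$ will be even, so both remainders lie in $J$. It remains to ensure that $v$ and $v'$ are separated. By the hypothesis, either $\beta$ is not an algebraic integer or it has a conjugate $\gamma\neq\beta$ with $|\gamma|>1$.

*Case 1: $\beta$ is not an algebraic integer.* Take $e$ with $[e]_q=\beta-1$ and $e'=00\cdots$. For a large fixed $L$ we have $v\ne v'$. An equality $[v\xi]=[v'\xi']$ would make $\beta$ a root of an integer polynomial with leading coefficient $\pm1$, which is impossible.

*Case 2: $\beta$ has a conjugate $\gamma\ne\beta$ with $|\gamma|>1$.* We first make
$$\lambda=\sum_{i\ge1}(x_i-x'_i)\gamma^{-i}$$
nonzero and independent of $y$.

- If $\gamma\ne-\beta$, then $p=\gamma^2\neq q$. Take $s$ from Fact 1 and use (5). This gives $\lambda=p^{-h-1}\sum_{i\geq 0} s_ip^{-i}\ne0$.
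- If $\gamma=-\beta$, take $e,e'$ as in Case 1. The even positions contribute $q^{-h}(\beta-1)$ to $\sum(x_i-x_i')\beta^{-i}$. This sum is $0$, so the odd positions contribute the opposite amount. Replacing $\beta$ by $-\beta$ gives $\lambda=2q^{-h}(\beta-1)\ne0$.

Now choose $L$ with $2\sum_{i>L}|\gamma|^{-i}<|\lambda|$. Suppose that $[v\xi]=[v'\xi']$. Applying the embedding $\beta\mapsto\gamma$, we see that the two words also have the same value in base $\gamma$. But their digits agree with those of $x$ and $x'$ up to position $L$. So the difference of their values in base $\gamma$ is within $2\sum_{i>L}|\gamma|^{-i}$ of $\lambda$, and it cannot be zero. ∎

### A.4 Separation and density

Both parts of the next lemma are standard.

**Lemma 4 (Separation).** In each of the following cases there is a constant $C>1$ such that the statement holds for all large $m$.

1. If $\beta$ is algebraic, distinct points of $R_m$ are at least $C^{-m}$ apart.
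2. For almost every $\alpha$, distinct words $v,v'$ of length $m$ satisfy $|T_v(\tau)-T_{v'}(\tau)|\ge C^{-m}$.

*Proof.* For part 1, note that $\tau\in\mathbb Q(\beta)$. Choose a positive integer $D$ such that $D\beta$ and $D\tau$ are algebraic integers. For distinct $y,y'\in R_m$, the number $D^{m+1}(y-y')$ is a nonzero algebraic integer. All its conjugates have modulus at most $C_1^m$ for some constant $C_1$. Its norm has modulus at least $1$, which gives the bound.

For part 2, the difference has the form $\pm\beta^lf(\alpha)$ with $l\ge0$. Here $f$ is a polynomial of degree less than $m$, with $f(0)=1$ and coefficients in $\{-1,0,1\}$. Fix $r<r'<1$. Since $|f(\zeta)|\le1/(1-|\zeta|)$, Jensen's formula bounds the number of zeros $\zeta_i$ of $f$ in the disc $|\zeta|<r'$ by a constant $k$.

Divide $f$ by the Blaschke factors of these zeros for that disc. The quotient $F$ has no zeros there, and it satisfies $|F(0)|\ge1$ and $|F|\le1/(1-r')$. Harnack's inequality, applied to $-\log((1-r')|F|)$, gives $|F|\ge c>0$ on $|\zeta|\le r$, with $c$ independent of $f$. Hence
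$$|f(\alpha)|\ge c\prod_i\frac{|\alpha-\zeta_i|}{2}\qquad\text{for }\alpha\le r.$$
The real numbers within $4^{-m}$ of such a zero, for any of the at most $3^m$ polynomials, form a set of measure at most $2k(3/4)^m$. By the Borel–Cantelli lemma, almost every $\alpha\le r$ avoids these sets for all large $m$. Let $r\to1$. ∎

The following argument is the one behind universal expansions in [2].

**Lemma 5 (Density).** If $\beta$ is a Salem number, then $R$ is dense in $I$.

*Proof.* Expand $\tau$, taking the digit $1$ at a remainder $r$ if and only if $\beta r>1$. The remainders stay positive, and $M-r$ is multiplied by $\beta$ as long as $r>1$. So some remainder $r$ lies in $(0,1]$.

Let $0<y<M$ and $0<\kappa<\min\{y,M-y\}$. The number $\beta^2$ has a conjugate of modulus $1$, so Fact 2 applies. For large $l$, it gives a sum $S=\sum e_i\beta^i$ within $\kappa$ of $\beta^lr-y$. Since $S<\beta^l$, only powers $i<l$ occur in it. Therefore $\beta^lr-S=T_v(r)$ for a word $v$ of length $l$. This is a point of $R$ within $\kappa$ of $y$. ∎

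## B Memory Bounds for the Heuristics Miner with Aging

**Lemma 6 (From remainders to memory).** Suppose that $R_m$ contains $2^k+1$ points that are pairwise at least $\rho$ apart, and let $n$ satisfy $M\beta^{-n}\le\rho/4$. Start a miner on a prefix of fixed length $t_0$, which may be random or empty. Suppose that, for every continuation by at most $n+m$ successions $(a,b)$ and $(b,a)$ that always ends with $|u-\tau|\ge\beta^{-m}\rho/4$, the miner decides the edge $(a,b)$ correctly with probability at least $2/3$. Then it uses at least $0.08\,k$ bits at time $t_0+n$.

*Proof.* Let the points be $y_0<\dots<y_{2^k}$, with $y_j=T_{v^{(j)}}(\tau)$ and $|v^{(j)}|\le m$.

Choose $i\in\{0,\dots,2^k-1\}$ uniformly at random. After the prefix, feed the word formed by the first $n$ digits of an expansion of $(y_i+y_{i+1})/2$. Whatever the prefix was, the resulting value $u$ is within $M\beta^{-n}\le\rho/4$ of this midpoint. Let $S$ be the state of the miner at this moment, and let $\omega$ be its random string.

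Now feed $v^{(j)}$. By (4), the final value is at least $\beta^{-m}\rho/4$ away from $\tau$, and the edge is present if and only if $i\ge j$. So for each $j$, the pair $(S,\omega)$ tells whether $i\ge j$, with probability at least $2/3$ for each $i$.

Write $i=i_1\dots i_k$ in binary. For $j=i_1\dots i_{l-1}10\dots0$, we have $i\ge j$ exactly when $i_l=1$. By Fano's inequality,
$$H(i_l\mid S,\omega,i_1,\dots,i_{l-1})\le H_2(1/3)<0.92,$$
where $H_2$ is the binary entropy. Summing over $l$ gives $H(i\mid S,\omega)\le0.92\,k$. Since $H(i\mid\omega)=k$, we obtain $H(S\mid\omega)\ge0.08\,k$. ∎

Propositions 1 and 2 and Lemma 4 show that, for large $m$, Lemma 6 applies with $\rho=C^{-m}$, $n=O(m)$, and
$$k=\begin{cases}\lfloor\log_2m\rfloor&\text{if $\beta$ is a Salem number},\\ \Omega(m)&\text{if $\beta$ is algebraic and neither Pisot nor Salem}.\end{cases} \tag{6}$$
The second line also holds for almost every $\alpha$.

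**Proof of Theorem 1.** The upper bounds are in Section 3.

For $B_{\rm ex}(N)$, take $m=\lfloor cN\rfloor$ with $c>0$ so small that $n+m\le N$. A miner that is exact up to $N$ satisfies the hypothesis of Lemma 6, and (6) gives the lower bounds.

For $B_{\rm tol}(\varepsilon)$, inequality (3) shows that every continuation in Lemma 6 ends with
$$|(a\Rightarrow b)-\theta|\ge(\beta C)^{-m}/(2W).$$
This exceeds $\varepsilon$ for $m=\lfloor c\log(1/\varepsilon)\rfloor$, if $c>0$ and $\varepsilon$ are small enough. So an $\varepsilon$-faithful miner satisfies the hypothesis, and (6) applies again.

Finally, let $\beta$ be any admissible base that is not a Pisot number. By Propositions 1 and 2, the set $R$ is infinite. So for every $k$, Lemma 6 applies with some $m$, $\rho$ and $n$. Both quantities are therefore unbounded. ∎

**Proof of Theorem 2.** If $\beta$ is not a Salem number, apply Lemma 6 and (6) with $n=t$ and $m=\lfloor ct\rfloor$, for a small $c>0$.

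If $\beta$ is a Salem number, put $n=t$ and $\rho=4M\beta^{-t}$. By Lemma 5, the set $R$ contains $\Omega(\beta^t)$ points that are pairwise at least $\rho$ apart. They all lie in some $R_m$. The miner is exact at all times, so the size of $m$ does not matter, and Lemma 6 applies with $k=\Omega(t)$. ∎

**Proof of Theorem 3.** *Lower bounds.* Let $\pi_0>0$ be the smaller of the probabilities of $(a,b)$ and $(b,a)$. Suppose that the error probability is at most $\delta$ from time $t_0$ on, and use the first $t_0$ successions as the prefix in Lemma 6.

Each continuation in that lemma has probability at least $\pi_0^{\,n+m}$, independently of the prefix and of the random string. Conditionally on it, the miner errs with probability at most $\delta\pi_0^{-(n+m)}$. This is at most $1/3$ for $m=\lfloor c\log(1/\delta)\rfloor$, if $c>0$ and $\delta$ are small enough. Now apply (6).

*Upper bounds.* By (2), a deterministic $\varepsilon$-faithful miner can err on a pair only if $|z_t-\theta|\le W\varepsilon$. We bound the probability of this event.

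For any pair of distinct activities, the gain is either almost surely zero or not constant. In the first case $z_t=0$, so the event is impossible for small $\varepsilon$. In the second case, let $\pi_1<1$ be the largest probability of a value of the gain. Two different gains differ by at least $1-\theta$ and at most $2$. Choose $L$ with $2\alpha^L/(1-\alpha^L)\le(1-\theta)/2$.

For $t\ge kL$, condition on all gains except $g_t,g_{t-L},\dots,g_{t-(k-1)L}$. Two different assignments to these $k$ gains give values of $z_t$ that differ by at least $(1-\theta)\alpha^{(k-1)L}/2$. So $z_t$ falls in any given shorter interval with probability at most $\pi_1^k$.

It follows that $\Pr[\,|z_t-\theta|\le W\varepsilon\,]=O(\varepsilon^{c})$ for some $c>0$ and all large $t$. By a union bound over the pairs, the miners of Section 3 with $\varepsilon=\delta^{C'}$, for a large constant $C'$, err with probability at most $\delta$. ∎
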